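\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\T}{^{\rm T}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Efficiency in High-Dimensional Robust Regression:\\ Sharp Low-Degree Limits and Infinitely Divisible Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite quantile regression can be much more efficient than least squares, and Moon and Zhou [arXiv:2208.09817] gave a fast version of it for sparse models with jointly sub-Gaussian covariates. We ask how much of this gain a fast method can keep when the covariates are only bounded and isotropic. Let the errors be independent of the covariates, with a known regular density of finite variance $\sigma^2$ and Fisher information $I$. Let $p\ge n$, let the known sparsity $s$ satisfy $s\log(p)\log^2 (n)=o(n)$, and measure squared error in units of $2s\log(p)/n$. Exhaustive search attains every constant above $1/I$. So does a polynomial-time estimator if $s^2\log p=o(n)$, or if the kurtosis of the design is $o(n/(s\log p))$. Without these two conditions, polynomial time attains every constant above a variational quantity $V\in[1/I,\sigma^2]$. When $s^2\log p\gg n$ and $p$ exceeds a large enough power of $n$, we prove lower bounds matching $V$ in two restricted models of computation, low-degree tests and statistical queries. Finally, $V=\sigma^2$ if and only if the error distribution is infinitely divisible. Within these models and this regime, the ordinary Lasso thus has the best worst-case constant under Laplace, logistic and Student $t_\nu$ errors ($\nu>2$).
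\end{abstract}

\section{Introduction}

In the linear model $y=x\T\beta^*+\eps$ with $s$ nonzero coefficients among $p$, many estimators have squared error of order $s\log(p)/n$. They differ in the constant. For the Lasso with an isotropic Gaussian design and Gaussian errors of variance $\sigma^2$, the worst-case error is about $\sigma^2\cdot 2s\log(p)/n$, which is asymptotically minimax when $\log s=o(\log p)$ \citep{SC}. For other errors, classical theory suggests that a better loss should replace $\sigma^2$ by something smaller. This is the purpose of the composite quantile regression (CQR) of \citet{ZY}. With many quantile levels, its efficiency relative to least squares is $1.5$ under Laplace errors and $1.9$ under $t_3$ errors. Further gains from the choice of the score are studied by \citet{FKXS} and \citet{TWZZ}.

\citet{GZ} analyzed penalized CQR in high dimensions. \citet{MZ} then smoothed the loss, so that a gradient method applies, with the aim of gaining speed at no cost in efficiency. Their guarantees allow nearly linear sparsity, and assume that every linear combination of the covariates is sub-Gaussian. Conditions on linear combinations are common in this area; the restricted nonlinearity condition of \citet{BC} is another example. They are hard to check, and the Lasso does not need them, since bounded and uncorrelated covariates are enough for it.

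In this paper we determine how far the design assumption can be weakened before speed and efficiency come into conflict, and how much efficiency is left afterwards. We work with bounded isotropic covariates, regular error densities of finite variance, and $s\log(p)\log^2(n)=o(n)$. In this setting, the sub-Gaussian assumption can be replaced by a kurtosis of order $o(n/(s\log p))$, and the constant can be lowered to the inverse Fisher information $1/I$ in polynomial time. Exhaustive search reaches $1/I$ with no kurtosis condition. For fast methods with no such condition, the relevant constant is
\begin{equation}\label{V}
V=\inf\Big\{\EE\psi^2(\eps):\ \psi\text{ Lipschitz},\ \ \EE\psi(\eps)=0,\ \ \frac{\EE\psi(\eps+u)}{u}\ge1\text{ for all }u\ne0\Big\}.
\end{equation}
A proximal gradient method attains every constant above $V$. When $s^2\log p\gg n$ and $p$ exceeds a large power of $n$, we construct designs with kurtosis $O(n/(s\log p))$ on which low-degree and statistical query lower bounds match $V$. These bounds are unconditional within the two models. For arbitrary polynomial-time algorithms they are evidence, not proof.

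We then show that $V=\sigma^2$ exactly when $\eps$ is infinitely divisible. Laplace, logistic and Student errors are of this kind, so the whole advantage of CQR is lost for the distributions most often used to illustrate it. The heuristic reason is as follows. A bounded isotropic design can make $x\T\beta^*$ resemble a short increment of the L\'evy process generated by $\eps$. Then $\EE(x\T\beta^*\mid y)$ is linear in $y$, and no transformation of the response helps to find the first active covariate.

Earlier computational lower bounds for regression have other sources. \citet{ZWJ} and \citet{BDT} use ill-conditioned designs, while \citet{DGKLP} and \citet{CS} study problems in which a small fraction of the responses is noiseless. The closest work is that of \citet{CdO}. For regression with oblivious outliers, they show that designs whose column span contains nearly sparse vectors can make estimation impossible, and they give low-degree evidence that the absence of such vectors is hard to certify. Our designs also contain such a vector. Here, however, the covariance is the identity, the error law is fixed, the constant $1/I$ remains attainable, and the obstacle is in computing the estimate. We know of no earlier result that identifies the efficiency available to fast algorithms over such designs.

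Several tools are borrowed. Problem \eqref{V} is a one-sided version of the locally best unbiased estimation problem of \citet{Bar}. The identity that links it to infinite divisibility is a known form of Kolmogorov's formula, expressed through the zero-bias transform \citep{GR,AH}. Linearity of the conditional mean for matched signal and noise is discussed by \citet{AVR}. Hiding a non-Gaussian direction goes back to \citet{DKS}, and conditioning to obtain sharp low-degree constants to \citet{FP}. Our deviation bound adapts the use of Maurey's method by \citet{Bou} and \citet{HR}, and our treatment of stationary points follows \citet{LW}.

Section~\ref{sec2} describes the setting. Section~\ref{sec3} states the results, Section~\ref{sec4} gives the estimators, and Section~\ref{sec5} works out examples. The appendix contains the proofs.

\section{Sparse regression with bounded designs}\label{sec2}

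\subsection{Preliminaries}

We observe $n$ independent copies of $(x,y)\in\RR^p\times\RR$ with
\begin{equation}\label{model}
y=x\T\beta^*+\eps,\qquad \|\beta^*\|_0\le s,
\end{equation}
where $\eps$ is independent of $x$ and has density $f$. Limits are taken as $n\to\infty$. The density $f$ is fixed, while $p$, $s$, $\beta^*$ and the law of $x$ may change with $n$. We write $\|\cdot\|_f$ for the norm of $L^2(f)$ and use the following conditions.
\begin{itemize}
\item[(B1)] $\EE x=0$, $\EE xx\T={\rm I}_p$ and $\|x\|_\infty\le B$ for a constant $B$.
\item[(B2)] The density $f$ is positive, locally Lipschitz and monotone near $+\infty$ and near $-\infty$. It has mean zero and variance $\sigma^2<\infty$. For every $A>0$,
$$
G_A:=\sup_{0<|u|\le A}|g_u|\in L^2(f),\qquad\text{where}\quad g_u(y)=\frac{f(y-u)-f(y)}{uf(y)} .
$$
\item[(B3)] $p\ge n$ and $s\log(p)\log^2(n)=o(n)$.
\end{itemize}
Condition (B2) holds for centered finite normal mixtures, for the Laplace, logistic and $t_\nu$ ($\nu>2$) laws, and for $f\propto\exp(-|y|^a)$ with $a\ge2$. Put $g_0=-f'/f$, so that $I=\|g_0\|_f^2<\infty$. Define
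$$
\lambda_0=\sqrt{\frac{2\log p}{n}},\qquad r=\sqrt s\,\lambda_0,\qquad \rho=\frac{s^2\log p}{n},\qquad \mu_4=\sup_{\|w\|_2=1}\EE(x\T w)^4 .
$$
An estimator \emph{attains} $v$ on a class of models if $\PP(\|\hat\beta-\beta^*\|_2^2\le vr^2)\to1$ uniformly over the class. The default class consists of all designs satisfying (B1) and all $s$-sparse $\beta^*$. Estimators may use $f$, $s$, $B$ and $v$. An evaluation of a fixed score function counts as one operation.

The smoothed CQR (SCQR) loss of \citet{MZ} is
$$
\hat Q_h(\alpha,\beta)=\frac1{nq}\sum_{i=1}^n\sum_{k=1}^q\ell_{h,k}(y_i-\alpha_k-x_i\T\beta),
$$
where $\ell_{h,k}$ is the check loss at level $\tau_k$ convolved with a kernel of bandwidth $h$. Starting from $\hat\beta^0=0$, their $t$-th estimator minimizes $\hat Q_h(\alpha,\beta)+\sum_jP_\lambda'(|\hat\beta^{t-1}_j|)|\beta_j|$, where $P'_\lambda(0)=\lambda$. Their sub-Gaussian condition (A3) implies $\mu_4=O(1)$.

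\subsection{Models of computation}

Let $\mathbf y$ be the response vector and $X_J$ the columns of the design matrix indexed by $J$. A statistic has \emph{column degree} $D$ if it is a sum of square-integrable functions $\varphi_J(\mathbf y,X_J)$ with $|J|\le D$. This is coordinate degree \citep{Hop,Kun} with whole columns as coordinates. It includes all polynomials of degree $D$ in the design whose coefficients are square-integrable functions of $\mathbf y$. A sequence of statistics $\varphi$ \emph{weakly separates} two laws if the difference of its two means is nonzero and is at least a fixed multiple of the sum of its two standard deviations. Failure of weak separation at degrees well above $\log p$ is a standard form of evidence that no polynomial-time test is consistent.

A \emph{statistical query algorithm} \citep{FGRVX} with $M$ queries adaptively chooses functions $\varphi:\RR^{p+1}\to[0,1]$. For each one it receives a number whose distance from $\EE\varphi(x,y)$ is at most
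\begin{equation}\label{tol}
\sqrt{\frac{2\var(\varphi)\log M}{n}}+\frac{4\log M}{n}.
\end{equation}
Since constants matter here, we have matched the leading term to the accuracy that Bernstein's inequality gives for $M$ fixed sample averages.

\section{Statistical analysis}\label{sec3}

\subsection{The variance functional}

For Lipschitz $\psi$, let
$$
k_\psi(u)=\EE\psi'(\eps+Zu)=\EE\{\psi(\eps)g_u(\eps)\},
$$
where $Z$ is uniform on $[0,1]$ and independent of $\eps$. For $u\neq0$ both expressions equal $\{\EE\psi(\eps+u)-\EE\psi(\eps)\}/u$, and at $u=0$ they agree by dominated convergence. Thus $V$ is the infimum of $\var\psi(\eps)$ subject to $k_\psi\ge1$ everywhere. Imposing the constraint only at $u=0$ would give $1/I$.

We first describe the dual problem. Let $\Psi$ be the space of $C^1$ functions whose derivative is constant near $+\infty$ and constant near $-\infty$.

\begin{proposition}\label{dual}
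Assume (B2). Then $1/I\le V\le\sigma^2$, and the following hold.
\begin{itemize}
\item[(a)] There is a probability measure $\mu$ on $\RR$ with $\int k_\psi\,d\mu\le V^{-1/2}\sd\psi(\eps)$ for all $\psi\in\Psi$.
\item[(b)] For every $\eta>0$ there is a bounded random variable $W$ with $\EE W=0<\EE W^2$ and
$$
\|\gamma_W\|_f^2\le\frac{1+\eta}{V},\qquad\text{where}\quad\gamma_W(y)=\frac{\EE\{Wf(y-W)\}}{f(y)\,\EE W^2}.
$$
\end{itemize}
\end{proposition}

Both ends of the range of $V$ occur.

\begin{theorem}\label{ID}
Under (B2), $V=\sigma^2$ if and only if $\eps$ is infinitely divisible. If $f(y)\propto\exp(-|y|^a)$ with $a\ge2$, then $V=1/I$.
\end{theorem}

Since $\sigma^2I>1$ unless $f$ is normal, we have $V>1/I$ for every other infinitely divisible law satisfying (B2).

\subsection{Attainable constants}

The estimators in the next two theorems are defined in Section~\ref{sec4}.

\begin{theorem}\label{fast}
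Assume (B1)--(B3). Every $v>V$ is attained by a polynomial-time estimator. Every $v>\sigma^2$ is attained by the least squares Lasso.
\end{theorem}

\begin{theorem}\label{fisher}
Assume (B1)--(B3). Every $v>1/I$ is attained by an estimator that uses exhaustive search. It is attained in polynomial time on any class of models for which $\rho\to0$ or $\sup\mu_4r^2\to0$.
\end{theorem}

In particular, if the covariates also satisfy the sub-Gaussian condition of \citet{MZ}, fast computation is compatible with the constant $1/I$. The next subsection shows that, in the two models of computation, neither condition in Theorem~\ref{fisher} can be relaxed in order of magnitude when $V>1/I$.

\subsection{Computational lower bounds}\label{sec:lower}

Throughout this subsection we assume (B2) and (B3), fix $\eta\in(0,1/2)$, and suppose that
\begin{equation}\label{regime}
\rho\to\infty,\qquad p\ge n^{16/\eta^2},\qquad s\text{ is even}.
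\end{equation}
For example, $s\asymp n^a$ with $1/2<a<1$ and $p$ a large power of $n$ are allowed.

Take $W$ from Proposition~\ref{dual} with $\|\gamma_W\|_f^2\le(1+\eta/8)/V$, and put $b=\{(1-\eta)V\}^{1/2}\lambda_0$. Round $W$ at random to one of the two neighboring points of $2b\mathbb Z$, preserving its conditional mean, and call the result $W_n$. Let
$$
T=\begin{cases}W_n/b&\text{with probability }\pi_n=b^2s/\EE W_n^2,\\ 0&\text{otherwise.}\end{cases}
$$
Here $\pi_n\asymp\rho/s\to0$ and $|T|/s=O(\rho^{-1/2})$. For a set $S\subset\{1,\dots,p\}$ of size $s$, draw $x$ uniformly from the vectors in $\{-1,1\}^p$ with $\sum_{j\in S}x_j=T$. Let $P_S$ be the law of $(x,y)$ in model \eqref{model} with $\beta^*=b\ind_S$, so that $y=bT+\eps$. Under the null law $P_0$, the response has this same distribution and $x$ is an independent uniform sign vector.

Let $N=n+\lceil n/s\rceil=(1+o(1))n$. Write $\PP_0=P_0^{\otimes N}$, and let $\PP_1$ be the average of $P_S^{\otimes N}$ over all $S$.

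\begin{theorem}\label{lowdeg}
Assume (B2), (B3) and \eqref{regime}.
\begin{itemize}
\item[(a)] For large $n$, each $P_S$ satisfies (B1) with $B=1$. Moreover, $\mu_4=O(r^{-2})$ and $\|\beta^*\|_2^2=(1-\eta)Vr^2$.
\item[(b)] An estimator that attains $(1-2\eta)V$ on $\{P_S\}$ yields, with $O(Np)$ further operations, a test of $\PP_0$ against $\PP_1$ whose two error probabilities tend to zero.
\item[(c)] If $D=o(\rho)$, no sequence of statistics of column degree $D$ weakly separates $\PP_0$ and $\PP_1$.
\end{itemize}
\end{theorem}

For $s\asymp n^a$, part (c) covers degrees as large as $n^{2a-1}$. The statistical query model gives the same constant and applies to estimation directly.

\begin{theorem}\label{SQ}
Assume (B2), (B3) and \eqref{regime}. Let $M\to\infty$ with $\log M=o(\rho\log p)$, and let $S$ be uniformly random. For every algorithm making $M$ queries to $P_S$, there are answers within tolerance \eqref{tol} for which $\|\hat\beta-\beta^*\|_2^2>(1-2\eta)Vr^2$ with probability tending to one.
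\end{theorem}

For SCQR itself no model of computation is needed. Let $\hat\alpha$ minimize $\hat Q_h(\cdot,0)$, and put $\xi_i=q^{-1}\sum_k\ell_{h,k}'(y_i-\hat\alpha_k)$.

\begin{corollary}\label{cor}
Assume (B2), (B3) and \eqref{regime}. Take any nonrandom quantile levels, kernel and bandwidth, which may depend on $n$. If $\lambda>n^{-1}\|\xi\|_2\sqrt{2\log(np)}$, then under $P_S$, with probability tending to one, $\hat\beta^t=0$ for every $t$. The squared error is then $(1-\eta)Vr^2$.
\end{corollary}

The threshold on $\lambda$ is the usual union bound for the scores of irrelevant covariates. The corollary does not conflict with the theorems of \citet{MZ}, because the sub-Gaussian constant of these designs diverges.

\section{Algorithms}\label{sec4}

Write $P_n$ for the sample average. Both procedures start from the Lasso
$$
\check\beta\in\arg\min_\beta\big\{\tfrac12P_n(y-x\T\beta)^2+3\sigma\lambda_0\|\beta\|_1\big\}.
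$$
We show in Section~\ref{pf:fast} that, with probability tending to one,
\begin{equation}\label{pilot}
\|\check\beta-\beta^*\|_2\le4\sigma r,\qquad\|\check\beta-\beta^*\|_1\le R:=16\sigma\sqrt s\,r .
\end{equation}

\subsection{A proximal gradient algorithm}\label{alg1}

Given $v>V$, choose $\psi$ feasible in \eqref{V} and $v_1$ with $\EE\psi^2(\eps)<v_1<v$. Let $L$ be the Lipschitz constant of $\psi$, and set
$$
\mathcal L(\beta)=P_n\int_0^{y-x\T\beta}\psi(u)\,du,\qquad \lambda=\sqrt{v_1}\,\lambda_0,\qquad\phi=LB^2p .
$$
Let $\mathcal K=\{\beta:\|\beta-\check\beta\|_1\le R\}$. Starting from $\beta^0=\check\beta$, iterate
\begin{equation}\label{prox}
\beta^t=\arg\min_{\beta\in\mathcal K}\Big\{\langle\nabla\mathcal L(\beta^{t-1}),\beta\rangle+\frac\phi2\|\beta-\beta^{t-1}\|_2^2+\lambda\|\beta\|_1\Big\}.
\end{equation}
Output $\beta^t$ as soon as $\|\beta^t-\beta^{t-1}\|_2\le1/(4\phi Rn)$ or $t=pn^5$. The loss $\mathcal L$ may be nonconvex, but each step is a convex quadratic program. We have not optimized the running time.

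\subsection{A one-step algorithm}\label{alg2}

Let $\psi$ be bounded with two bounded derivatives, and normalized so that $\EE\psi(\eps)=0$ and $\EE\psi'(\eps)=1$. A rescaled SCQR score with a Gaussian kernel is one example. Approximating $g_0$ in $L^2(f)$ by smooth compactly supported functions shows that $\EE\psi^2(\eps)$ can be made arbitrarily close to $1/I$. Given $v>1/I$, choose $\psi$, $c_0\in(0,1)$ and $v_1$ with $\EE\psi^2(\eps)/(1-c_0)<v_1<v$.

Compute a pilot $\tilde\beta$ from the first $\lceil c_0n\rceil$ observations. With $P_n'$ the average over the others, soft-threshold the vector
\begin{equation}\label{onestep}
\tilde\beta+P_n'\{x\,\psi(y-x\T\tilde\beta)\}
\end{equation}
at level $\lambda=\sqrt{v_1}\lambda_0$. The polynomial-time version takes $\tilde\beta=\check\beta$. The exhaustive version takes a minimizer over $\check\beta+\frac12\mathcal W$ of
\begin{equation}\label{Gamma}
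\Gamma(\beta)=\max_{w\in\mathcal W}P_n\big\{x\T w\,|x\T w|\,\psi_0(y-x\T\beta)\big\},
\end{equation}
where $\mathcal W=\{w:\|w\|_1\le2R,\ \|w\|_2\le8\sigma r\}$ and $\psi_0=\tanh-\EE\tanh(\eps)$. In both pilots, $P_n$, $\check\beta$, $r$ and $R$ refer to the first subsample.

\section{Examples}\label{sec5}

Table~\ref{tab} lists three efficiencies relative to least squares. The first is the fixed-dimensional efficiency $12\sigma^2(\int f^2)^2$ of CQR as $q\to\infty$ \citep{ZY}. The second comes from Theorem~\ref{fisher}. The third is the constant of Theorems~\ref{fast}, \ref{lowdeg} and~\ref{SQ}, evaluated by Theorem~\ref{ID}. The first four laws are infinitely divisible \citep{SvH}.

\begin{table}[ht]
\centering
\caption{Efficiency relative to least squares.}\label{tab}
\begin{tabular}{lccc}
\toprule
Error & CQR, fixed dimension & $\sigma^2I$ & $\sigma^2/V$\\
\midrule
Normal & 0.955 & 1 & 1\\
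Logistic & 1.097 & 1.097 & 1\\
Laplace & 1.5 & 2 & 1\\
$t_3$ & 1.900 & 2 & 1\\
$f\propto e^{-y^4}$ & 0.873 & 1.371 & 1.371\\
\bottomrule
\end{tabular}
\end{table}

For $t_\nu$ errors the ratio of the last two columns is $\nu(\nu+1)/\{(\nu-2)(\nu+3)\}$, which is unbounded as $\nu\downarrow2$. The Laplace and logistic likelihoods are log-concave, so the loss is not caused by a nonconvex likelihood. The last row shows that a gain due to light tails can survive in full. The normal mixture simulated by \citet{MZ} is not infinitely divisible, because a non-normal infinitely divisible law cannot have Gaussian tails \citep[Theorem 26.1]{Sato}. For that law, some gain over the Lasso remains available in polynomial time.

\appendix
\section{Proof of main results}

Constants $C$ and $c$ do not depend on $n$ and may change from line to line. We write $P$ for expectation over a new pair $(x,\eps)$, and $S$ for the support of $\beta^*$.

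\subsection{Proof of Proposition \ref{dual}}

The identity function is feasible in \eqref{V}, so $V\le\sigma^2$. Any feasible $\psi$ has $1\le k_\psi(0)\le\|\psi\|_f\sqrt I$, so $V\ge1/I$.

(a) For $\psi\in\Psi$, the function $k_\psi$ extends continuously to $[-\infty,\infty]$. By the definition of $V$, the convex set $\{k_\psi:\psi\in\Psi,\ \var\psi(\eps)\le V\}$ is disjoint from the open convex set $\{k:\min k>1\}$ in $C[-\infty,\infty]$. A separating functional is a nonzero measure $\mu$. It is positive, because the second set is closed under adding nonnegative functions. Normalizing $\mu$ and using homogeneity gives the stated inequality.

It remains to exclude mass at infinity. Take $\psi\in\Psi$ with $0\le\psi'\le1$, with $\psi=0$ on $[-A,A]$, and with $\psi'=1$ outside $[-A-1,A+1]$. Then $k_\psi\ge0$ and $k_\psi(\pm\infty)=1$. Hence $\mu\{\pm\infty\}^2\le V^{-1}\EE\eps^2\ind(|\eps|>A)$, which tends to zero as $A\to\infty$.

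(b) The functions $g_u$ are bounded in $L^1(f)$, so $\bar g=\int g_u\,\mu(du)$ is well defined. Applying (a) to smooth compactly supported $\psi$ gives $\|\bar g\|_f^2\le1/V$.

By (B2), $f(y')\le Cf(y)$ whenever $0\le y\le y'$ or $y'\le y\le0$. Considering $|u|\le1$, $u>1$ and $u<-1$ separately, we find that $g_u(y)\ge-G_1(y)-C$ for $y\ge0$, and that $g_u(y)\le G_1(y)+C$ for $y<0$. Therefore
$$
\int|g_u|\,\mu(du)\le|\bar g|+2G_1+2C\in L^2(f).
$$
Let $\mu_A$ be the restriction of $\mu$ to $\{1/A\le|u|\le A\}$, plus an atom of mass $\mu\{0\}$ at $1/A$. By dominated convergence, $\mu_A(\RR)\to1$ and $\int g_u\,\mu_A(du)\to\bar g$ in $L^2(f)$.

Put $a=\int u^{-1}\mu_A(du)$, and add an atom of mass $|a|\delta$ at $-\delta\,{\rm sign}(a)$, where $0<\delta\le1$. The resulting measure $\mu'$ has $\int u^{-1}\mu'(du)=0$. The integral of $g_u$ changes by at most $|a|\delta\|G_1\|_f$ in norm. Let $W$ have law proportional to $u^{-2}\mu'(du)$. Then $W$ is bounded, $\EE W=0$, and
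$$
\gamma_W=\frac{\EE(W^2g_W)}{\EE W^2}=\frac1{\mu'(\RR)}\int g_u\,\mu'(du).
$$
Taking $A$ large and then $\delta$ small proves the claim. \qed

\subsection{Proof of Theorem \ref{ID}}

Let $\hat f$ be the characteristic function of $\eps$. By Kolmogorov's theorem \citep[Section 28]{Bil}, a centered law with variance $\sigma^2$ is infinitely divisible if and only if
\begin{equation}\label{kol}
\hat f(t)=\exp\Big\{\sigma^2\int\frac{e^{itu}-1-itu}{u^2}\,\mu(du)\Big\}
\end{equation}
for some probability measure $\mu$ on $\RR$.

Let $\eps^*$ have the zero-bias density $\sigma^{-2}\int_y^\infty zf(z)\,dz$. By Fubini's theorem, $\EE\eps\psi(\eps)=\sigma^2\EE\psi'(\eps^*)$ for Lipschitz $\psi$. In particular $\eps^*$ has characteristic function $-\hat f'(t)/(\sigma^2t)$. If $Y\sim\mu$ is independent of $(\eps,Z)$, then $\eps+ZY$ has characteristic function $\hat f(t)\int(e^{itu}-1)/(itu)\,\mu(du)$. Equating the two gives a linear differential equation, whose unique solution with $\hat f(0)=1$ is \eqref{kol}. Thus \eqref{kol} is equivalent to
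\begin{equation}\label{zb}
\eps^*\overset{d}{=}\eps+ZY .
\end{equation}

Suppose that $\eps$ is infinitely divisible and $\psi$ is feasible in \eqref{V}. By \eqref{zb},
$$
\sigma\|\psi\|_f\ge\EE\eps\psi(\eps)=\sigma^2\int k_\psi\,d\mu\ge\sigma^2 .
$$
Hence $V=\sigma^2$.

Conversely, suppose $V=\sigma^2$, and take $\mu$ from Proposition~\ref{dual}(a). For $\psi\in\Psi$ and $t\in\RR$, that inequality applied to $y\mapsto y+t\psi(y)$ reads
$$
1+t\int k_\psi\,d\mu\le\sigma^{-1}\sd\{\eps+t\psi(\eps)\}.
$$
Equality holds at $t=0$, so the derivatives at $t=0$ agree. This gives $\EE\psi'(\eps+ZY)=\sigma^{-2}\EE\eps\psi(\eps)=\EE\psi'(\eps^*)$. As $\psi'$ can be any continuous function of compact support, \eqref{zb} follows.

Finally, let $f\propto\exp(-|y|^a)$ with $a\ge2$, and let $\psi_A$ be the odd function with $\psi_A'(y)=\min(|y|^{a-2},A)$. Since $f$ is symmetric and unimodal, $|\eps+u|$ is stochastically larger than $|\eps|$. Thus $k_{\psi_A}\ge k_{\psi_A}(0)$, and $V\le\EE\psi_A^2(\eps)/\{\EE\psi_A'(\eps)\}^2$. As $A\to\infty$, $\psi_A$ converges in $L^2(f)$ to a multiple of $g_0$, so the bound tends to $1/I$. \qed

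\subsection{Two deviation bounds}

Call a measurable function $F$ on $\RR^2$ \emph{regular} if $F(0,e)=0$ and $|F(u,e)-F(u',e)|\le C(|u|+|u'|)|u-u'|$ for all $u,u',e$. Put $e_n=\log(p)\log^2(n)/n$, so that $se_n\to0$.

\begin{lemma}\label{unif}
Assume (B1) and (B3). Fix a regular $F$ and $\delta>0$. For any nonrandom $R_n>0$, with probability tending to one,
$$
|(P_n-P)F(x\T w,\eps)|\le\delta\|w\|_2^2+C_\delta\, e_nR_n^2\qquad\text{for all }\|w\|_1\le R_n .
$$
\end{lemma}

\begin{proof}
Write $d=x\T w$, so that $\|w\|_2^2=Pd^2$. Replacing $x$, $w$ and $F$ by $x/B$, $w/R_n$ and $F(BR_nu,e)/(BR_n)^2$, we may assume $\|x\|_\infty\le1$ and $R_n=1$, and prove the bound with $Pd^2$ in place of $\|w\|_2^2$. Let $\delta\le1/4$. In this proof, $C$ does not depend on $\delta$.

Let $t_l=(1+\delta)^{-l}$, and let $l_*$ be the first index with $t_l\le n^{-1/2}$. For $0\le l\le l_*$, set
$$
a_l(e)=F(t_l,e)-F(t_{l+1},e),\qquad m_l=\lceil6\log(n)/(\delta t_l)^2\rceil .
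$$
Then $|a_l|\le C\delta t_l^2$. Let $\mathcal A_l$ consist of the sets $\{x:x\T w_l>t_l\}$, where $w_l$ is an average of $m_l$ vectors, each of which is zero or a signed coordinate vector. There are at most $(2p+1)^{m_l}$ such sets. By Bernstein's inequality and a union bound, with probability tending to one,
\begin{equation}\label{bern}
|(P_n-P)a_l(\eps)\ind_E(x)|\le C\delta t_l^2\Big\{\delta P(E)+\frac{m_l\log p}{\delta n}\Big\}\qquad\text{for all }l\text{ and }E\in\mathcal A_l .
\end{equation}

Fix a sample satisfying \eqref{bern} and any $w$ with $\|w\|_1\le1$. Draw the summands of each $w_l$ independently with mean $w$. For every $x$, Hoeffding's inequality shows that $|x\T w_l-d|>\delta t_l$ with probability at most $2n^{-3}$. Hence the $w_l$ can be chosen so that the set $\mathcal N$ of those $x$ for which this happens for some $l$ has $(P+P_n)(\mathcal N)\le1/n$. Let $E_l\in\mathcal A_l$ be the corresponding sets.

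By telescoping, $\sum_la_l(e)\ind(d>t_l)$ differs from $F(d_+,e)$ by at most $C(\delta d^2+1/n)$. Outside $\mathcal N$, the indicators $\ind_{E_l}$ and $\ind(d>t_l)$ differ only if $|d-t_l|\le\delta t_l$, which holds for at most four values of $l$. Also, outside $\mathcal N$, $x\in E_l$ implies $d>(1-\delta)t_l$. Thus
$$
\Big|F(d_+,e)-\sum_la_l(e)\ind_{E_l}\Big|\le C(\delta d^2+1/n+\ind_{\mathcal N}),\qquad\sum_l\delta t_l^2\ind_{E_l}\le C(d^2+\ind_{\mathcal N}).
$$
Sum \eqref{bern} over $l$, using $t_l^2m_l\le7\delta^{-2}\log n$ and $l_*\le C\delta^{-1}\log n$. Treat the negative part of $d$ in the same way. This gives
$$
|(P_n-P)F(d,\eps)|\le C\delta(P+P_n)d^2+C_\delta e_n .
$$
For small $\delta$, the case $F(u,e)=u^2$ gives $P_nd^2\le2Pd^2+C_\delta e_n$. Substituting this and renaming $\delta$ completes the proof.
\end{proof}

\begin{lemma}\label{score}
Assume (B1) and (B3). Fix $\psi\in L^2(f)$ and let $\omega=P_n\{x\psi(\eps)\}$. Then $\|\omega\|_\infty\le\{\|\psi\|_f+o_P(1)\}\lambda_0$ and $\|\omega_S\|_2=o_P(r)$.
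\end{lemma}

\begin{proof}
Let $z=\log p+\sqrt{\log p}$, and split $\psi$ into $\psi\ind(|\psi|\le A)$ and $\psi\ind(|\psi|>A)$. The following two bounds hold for all coordinates with probability tending to one. By Bernstein's inequality, the first part contributes at most $\|\psi\|_f\sqrt{2z/n}+ABz/n$. By Hoeffding's inequality given the errors, the second contributes at most $B\{P_n\psi^2\ind(|\psi|>A)\}^{1/2}\sqrt{2z/n}$. Let $n\to\infty$ and then $A\to\infty$. Finally, $\EE\|\omega_S\|_2^2\le s\|\psi\|_f^2/n=o(r^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{fast}}\label{pf:fast}

For an estimate $\hat\beta$, write $\Delta=\beta^*-\hat\beta$ and $d=x\T\Delta$. We have $\|\beta^*\|_1-\|\hat\beta\|_1\le\|\Delta_S\|_1-\|\Delta_{S^c}\|_1$. Hence, whenever $\|\omega\|_\infty\le\lambda$,
\begin{equation}\label{basic}
-\langle\omega,\Delta\rangle+\lambda(\|\beta^*\|_1-\|\hat\beta\|_1)\le(\|\omega_S\|_2+\lambda\sqrt s)\|\Delta\|_2 .
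\end{equation}

Consider first the Lasso with $\lambda=\sqrt{v_1}\lambda_0$ and $v_1>\sigma^2$, and let $\omega=P_n(x\eps)$. Its optimality condition bounds $P_nd^2$ by the left side of \eqref{basic}. That side is therefore nonnegative, which gives
$$
\|\Delta\|_1\le\frac{2\lambda}{\lambda-\|\omega\|_\infty}\sqrt s\,\|\Delta\|_2 .
$$
By Lemma~\ref{score}, the ratio is positive and bounded with probability tending to one. Lemma~\ref{unif} with $F=u^2$ and homogeneity then give $P_nd^2\ge\{1-o_P(1)\}\|\Delta\|_2^2$. Thus $\|\Delta\|_2\le\{\sqrt{v_1}+o_P(1)\}r$. This proves the second claim of the theorem, and the case $v_1=9\sigma^2$ gives \eqref{pilot}.

Now consider the algorithm of Section~\ref{alg1}, with $\omega=P_n\{x\psi(\eps)\}$. We work on the event that \eqref{pilot} holds and $\|\omega\|_\infty\le\lambda$. The gradient $\nabla\mathcal L$ is $\phi$-Lipschitz. Optimality in \eqref{prox} gives, for all $\beta\in\mathcal K$,
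\begin{equation}\label{opt}
\langle\nabla\mathcal L(\beta^{t-1})+\phi(\beta^t-\beta^{t-1}),\beta^t-\beta\rangle+\lambda\|\beta^t\|_1-\lambda\|\beta\|_1\le0 .
\end{equation}
Taking $\beta=\beta^{t-1}$ shows that each step lowers $\mathcal L+\lambda\|\cdot\|_1$ by at least $\frac\phi2\|\beta^t-\beta^{t-1}\|_2^2$. This objective varies by at most $4R(\lambda+LB^2R)$ on $\mathcal K$, and $R^2=O(n)$. The step-size criterion is therefore met within $O(pn^4)$ steps.

At termination, \eqref{opt} with $\beta=\beta^*$ yields
$$
P_n\{d\,\psi(\eps+d)\}=\langle\nabla\mathcal L(\hat\beta),\hat\beta-\beta^*\rangle\le\lambda(\|\beta^*\|_1-\|\hat\beta\|_1)+1/n .
$$
The left side is $P_nF(d,\eps)+\langle\omega,\Delta\rangle$, where $F(u,e)=u\{\psi(e+u)-\psi(e)\}$ is regular. By the constraint in \eqref{V}, $PF(d,\eps)\ge Pd^2=\|\Delta\|_2^2$. Since $\|\Delta\|_1\le2R$, Lemma~\ref{unif} and \eqref{basic} give, for each fixed $\delta$,
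$$
(1-\delta)\|\Delta\|_2^2\le\{\sqrt{v_1}+o_P(1)\}r\|\Delta\|_2+C_\delta e_nR^2+1/n .
$$
The last two terms are $o(r^2)$. Hence $\|\Delta\|_2^2\le\{v_1+o_P(1)\}r^2$. \qed

\subsection{Proof of Theorem \ref{fisher}}

Let $d=x\T(\beta^*-\tilde\beta)$. We first show that
\begin{equation}\label{flat}
P\{d^2\min(d^2,1)\}=o_P(r^2).
\end{equation}
Passing to the first subsample changes $r$ and $R$ only by constant factors. For the Lasso pilot, \eqref{pilot} gives both $Pd^4=O_P(\mu_4r^4)$ and $Pd^4=O_P(R^2r^2)=O_P(\rho r^2)$. So \eqref{flat} holds under either of the two extra conditions.

For the exhaustive pilot, Lemma~\ref{unif} gives $\sup_{w\in\mathcal W}|(P_n-P)F(x\T w,\eps)|=o_P(r^2)$ for each regular $F$. The choice $F=u|u|\psi_0(e)$ has mean zero, so $\Gamma(\beta^*)=o_P(r^2)$. On the event \eqref{pilot}, $\Gamma(\tilde\beta)\le\Gamma(\beta^*)$ and $\beta^*-\tilde\beta\in\mathcal W$. Let $\bar u$ be $u$ clipped to $[-1,1]$. The function $u|u|\psi_0(e+\bar u)$ is regular, and $\psi_0$ is increasing. Therefore
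$$
\Gamma(\tilde\beta)\ge P_n\{d|d|\psi_0(\eps+\bar d)\}\ge c\,P\{d^2\min(|d|,1)\}-o_P(r^2).
$$
The last step uses that $u\mapsto\EE\psi_0(\eps+u)$ vanishes at zero and has derivative at least $c>0$ on $[-1,1]$. This proves \eqref{flat}.

Condition on the first subsample. By isotropy, the vector \eqref{onestep} equals $\beta^*+a+\zeta$, where $\zeta$ is centered and $a=P[x\{\bar\psi(d)-d\}]$ with $\bar\psi(u)=\EE\psi(\eps+u)$. We have $|\bar\psi(u)-u|\le C\min(u^2,|u|)$. The coordinates of $x$ are orthonormal, so Bessel's inequality and \eqref{flat} give $\|a\|_2=o_P(r)$.

By \eqref{flat} again, $P\{x_j^2\psi^2(\eps+d)\}\le\EE\psi^2(\eps)+CP\min(|d|,1)=\EE\psi^2(\eps)+o_P(1)$ uniformly in $j$. Bernstein's inequality gives $\|\zeta\|_\infty\le\lambda$ with probability tending to one, and a variance bound gives $\|\zeta_S\|_2=o_P(r)$. Since soft thresholding is nonexpansive,
$$
\|\hat\beta-\beta^*\|_2\le\|a\|_2+\|\zeta_S\|_2+\lambda\sqrt s=\{\sqrt{v_1}+o_P(1)\}r .
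$$
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{lowdeg}}

For $J\subset S$ with $|J|=m$, let $l_J$ be the density of $(x_J,y)$ under $P_S$ relative to $P_0$. Write $\EE_0$ for expectation under the null law, and $\chi_m=\EE_0(l_J-1)^2$. The response has the same law under $P_S$ and $P_0$, so $l_\emptyset=1$ and $0\le l_J\le2^m$.

\begin{lemma}\label{marg}
Fix $t\in(0,1)$ and let $D=o(\rho)$. Uniformly in $1\le m\le D$,
$$
\chi_m\le\{\|\gamma_W\|_f^2+o(1)\}mb^2,\qquad\EE_0l_J^{1+t}\le1+\frac{t(1+t)}2\{\|\gamma_W\|_f^2+o(1)\}mb^2 .
$$
\end{lemma}

\begin{proof}
Let $c_k(T)$ be the conditional mean, given $T$, of a product of $k$ distinct coordinates in $S$. The Fourier expansion of $l_J$ on the cube is
\begin{equation}\label{fourier}
l_J-1=\sum_{\emptyset\ne J'\subset J}\EE\{c_{|J'|}(T)\mid y\}\prod_{j\in J'}x_j=z_1+z_2,
\end{equation}
where $z_1$ collects the terms with $|J'|=1$. The terms are orthogonal under $P_0$.

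Choose $A$ with $|W_n|\le A$ for all large $n$, and put $H=1+AG_A\in L^2(f)$. Then $f(y-W_n)\le H(y)f(y)$. The density $f_n$ of $y$ satisfies $f_n\ge(1-\pi_n)f$. Hence
\begin{equation}\label{post}
\PP(T\ne0\mid y)\le\pi_nH(y)f(y)/f_n(y),\qquad\EE\{\PP(T\ne0\mid y)^2\}\le C\pi_n^2 .
\end{equation}

We first bound $z_2$. Multiplying a product of $k$ coordinates by $\sum_{j\in S}x_j$ gives
$$
Tc_k=kc_{k-1}+(s-k)c_{k+1},\qquad c_0=1,\quad c_1=T/s .
$$
Put $\zeta_k=4|T|/s+2\sqrt{k/s}$. For $k\le s/2$, the recurrence gives $|c_{k+1}|\le\frac12\zeta_k|c_k|+\frac12\zeta_k^2|c_{k-1}|$, so $|c_k|\le\zeta_k^k$ by induction. For large $n$ we have $m\le\rho\le s/2$. Using $\binom mk\le(em/k)^k$ and $|T|/s=O(\rho^{-1/2})$, we obtain
$$
\binom mkc_k(0)^2\le(Cm/s)^k,\qquad\binom mk\max_Tc_k(T)^2\le(Cm/\rho)^k .
$$
Split the conditional mean in \eqref{fourier} according to whether $T=0$, and sum over $k\ge2$. By \eqref{post} and $\pi_n\asymp\rho/s$,
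$$
\EE_0z_2^2\le C(m/s)^2+C\pi_n^2(m/\rho)^2\le Cm^2/s^2=o(mb^2),
$$
where the last step uses $b^2s^2\asymp\rho$.

For $z_1$, Bayes' formula gives $\EE(T/s\mid y)=b\,\gamma_{W_n}(y)f(y)/f_n(y)$. We have $|\gamma_{W_n}|\le CH$, and $\gamma_{W_n}\to\gamma_W$ pointwise. Hence $\EE_0z_1^2\le\{\|\gamma_W\|_f^2+o(1)\}mb^2$, which proves the first claim.

Let $U_m=m^{-1/2}\sum_{j\in J}x_j$ for uniform signs $x_j$ independent of $\eps$, so that $\EE U_m^4\le3$. For fixed $\delta\in(0,1)$,
$$
\EE_0z_1^2\ind(|z_1|>\delta/2)\le Cmb^2\,\EE\big[H^2(\eps)U_m^2\ind\{Cb\sqrt m\,H(\eps)|U_m|>\delta\}\big]=o(mb^2),
$$
because $b\sqrt m\le b\sqrt s\to0$. With $z=z_1+z_2$, we have $z^2\ind(|z|>\delta)\le4z_1^2\ind(|z_1|>\delta/2)+4z_2^2$. Thus $\EE_0z^2\ind(|z|>\delta)=o(mb^2)$. Finally, for $z\ge-1$,
$$
(1+z)^{1+t}\le1+(1+t)z+\frac{t(1+t)}{2(1-\delta)}z^2+z^2\ind(z<-\delta).
$$
This follows from Taylor's formula when $z\ge-\delta$, and from $(1+z)^t\le1+tz$ otherwise. Take expectations, and let $\delta\downarrow0$ after $n\to\infty$.
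\end{proof}

\emph{Proof of (a).} By construction $\EE T=0$ and $\EE T^2=s$. For distinct $j,k\in S$, exchangeability gives $\EE x_j=0$ and $\EE x_jx_k=(\EE T^2-s)/\{s(s-1)\}=0$. The other coordinates are independent uniform signs, so (B1) holds. Also $\|\beta^*\|_2^2=b^2s=(1-\eta)Vr^2$.

For a unit vector $w$, let $\bar w$ be its average over $S$, and write
$$
x\T w=\bar wT+\sum_{j\in S}(w_j-\bar w)x_j+\sum_{j\notin S}w_jx_j .
$$
The first term has fourth moment at most $\EE T^4/s^2=O(1/(b^2s))=O(r^{-2})$, and the third at most $3$. Given $T$, the second is twice the sum of a sample drawn without replacement from the numbers $w_j-\bar w$. Sampling with replacement can only increase the mean of a convex function of this sum \citep[Theorem 4]{Hoe}. Its fourth moment is therefore at most $64$.

\medskip
\emph{Proof of (b).} Compute $\hat\beta$ from the first $n$ observations. Put $w=\hat\beta/\|\hat\beta\|_2$, or $w=0$ if $\hat\beta=0$. Let $\Theta$ be the average of $y_ix_i\T w$ over the other $\lceil n/s\rceil$ observations. Reject $\PP_0$ if $\Theta>\frac12b\sqrt{\eta s}$.

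Given $w$, the mean of $\Theta$ is zero under $P_0$ and $w\T\beta^*$ under $P_S$. In both cases its variance is $O(s/n)=o(b^2s)$, because $bT$ is bounded. Under $\PP_1$, with probability tending to one, $\|\hat\beta-\beta^*\|_2^2\le(1-\eta)\|\beta^*\|_2^2$. Then $2\hat\beta\T\beta^*\ge\|\hat\beta\|_2^2+\eta\|\beta^*\|_2^2$, so $w\T\beta^*\ge b\sqrt{\eta s}$. Chebyshev's inequality finishes the argument.

\medskip
\emph{Proof of (c).} Set $t=\eta/4$, and let $L_J$ be the product of $l_J$ over the $N$ observations. Since $N/n\to1$, Lemma~\ref{marg} gives, for large $n$ and $1\le m=|J|\le D$,
$$
\EE_0L_J^{1+t}\le p^{\,tm(1+t)^2(1-\eta)}\le p^{\,tm(1-2t)} .
$$
The left side is the mean of $L_J^t$ under $P_S^{\otimes N}$. By Markov's inequality, $L_J>p^{(1-t)m}$ has probability at most $p^{-t^2m}\le n^{-m}$ under that law. Define
\begin{equation}\label{event}
\mathcal E_S=\big\{L_J\le p^{(1-t)|J|}\text{ for all }J\subset S\text{ with }|J|\le D\big\}.
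\end{equation}
Its probability $\theta$ does not depend on $S$, and $1-\theta\le\sum_{m\ge1}(s/n)^m\to0$. Let $\tilde L_S=L_S\ind_{\mathcal E_S}/\theta$, and let $\tilde L$ be its average over $S$. This is the density, relative to $\PP_0$, of the law $\tilde\PP_1$ obtained by conditioning on $\mathcal E_S$.

Under $\PP_0$ the columns are independent of each other and of $\mathbf y$. Let $\Pi_J$ be the orthogonal projection onto those functions of $(\mathbf y,X_J)$ that integrate to zero in each column of $J$. The ranges of the $\Pi_J$ are mutually orthogonal, and those with $|J|\le D$ span the statistics of column degree $D$.

Since $\tilde L_S$ depends only on $(\mathbf y,X_S)$, we have $\Pi_J\tilde L_S=0$ unless $J\subset S$. If $J\subset S$ and $|J|\le D$, then $\EE_0(\tilde L_S\mid\mathbf y,X_J)$ is a probability density that is at most $\theta^{-1}L_J\ind(L_J\le p^{(1-t)|J|})$. Hence $\EE_0(\Pi_J\tilde L_S)^2\le\theta^{-1}p^{(1-t)|J|}$. A fixed $J$ lies in $S$ with probability at most $(s/p)^{|J|}$. By the triangle inequality,
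$$
\sum_{|J|\le D}\EE_0(\Pi_J\tilde L)^2\le\frac1\theta\sum_{m\ge0}p^m\Big(\frac sp\Big)^{2m}p^{(1-t)m}=\frac1\theta\sum_{m\ge0}(s^2p^{-t})^m=1+o(1).
$$
As $\EE_0\tilde L=1$, the projection of $\tilde L-1$ onto the statistics of column degree $D$ has norm $o(1)$. So the means of such a statistic $\varphi$ under $\tilde\PP_1$ and $\PP_0$ differ by at most $o(1)\sd_{\PP_0}(\varphi)$. By the Cauchy--Schwarz inequality, its means under $\tilde\PP_1$ and $\PP_1$ differ by at most $\{(1-\theta)/\theta\}^{1/2}\sd_{\PP_1}(\varphi)$. This excludes weak separation. \qed

\subsection{Proof of Theorem \ref{SQ}}

Put $\kappa^2=2\log(M)/n$, which tends to zero because $\rho\log p=o(n)$. Choose $D\to\infty$ with $D=o(\rho)$ and $\log M=o(D\log p)$. Write $\EE_S$ for expectation under $P_S$. For a bounded $\varphi$, let $\mathcal B$ be the family of sets $S$ with $\EE_S\varphi-\EE_0\varphi>\kappa\sd_0(\varphi)$, and let $\theta$ be the fraction of all sets that lie in $\mathcal B$. We claim that
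\begin{equation}\label{bad}
\theta\le CM^{-1-\eta/2}.
\end{equation}

We may suppose $\theta\ge M^{-2}$. Under $P_0$, the densities $l_S$ and $l_{S'}$ are conditionally independent given $(x_{S\cap S'},y)$. Thus $\EE_0(l_S-1)(l_{S'}-1)=\chi_m$, where $m=|S\cap S'|$. Let $S,S'$ be independent and uniform on $\mathcal B$, and write $\EE_{\mathcal B}$ for the corresponding mean. Averaging over $\mathcal B$ and applying the Cauchy--Schwarz inequality gives $\kappa^2\le\EE_{\mathcal B}\chi_m$.

For fixed $S$ and $S'$ uniform over all sets, $\PP(m=j)\le(s^2/p)^j/j!$. Consequently $\EE_{\mathcal B}(p/s^2)^m\le e/\theta$, and Jensen's inequality gives $\EE_{\mathcal B}m\le\log(e/\theta)/\log(p/s^2)$. Also,
$$
\EE_{\mathcal B}\chi_m\ind(m>D)\le M^2\sum_{j>D}(2s^2/p)^j=o(1/n).
$$
By Lemma~\ref{marg} and $\log(p/s^2)\ge(1-\eta^2/8)\log p$,
$$
\log M\le\frac{(1+\eta/4)(1-\eta)}{1-\eta^2/8}\log\frac e\theta+o(1)\le\Big(1-\frac\eta2\Big)\log\frac e\theta+o(1).
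$$
This proves \eqref{bad}.

Fix the internal randomness of the algorithm, and run it with the answers $\EE_0\varphi$. This determines $M$ queries and an output $\hat\beta$ that do not depend on $S$. For each query, apply \eqref{bad} to $\varphi$, to $-\varphi$ and to $-(\varphi-\EE_0\varphi)^2$. Write $a=\sd_0(\varphi)$, and note that the third function has standard deviation at most $a$. For all but an $O(M^{-\eta/2})$ fraction of the sets $S$, every query satisfies
$$
|\EE_S\varphi-\EE_0\varphi|\le\kappa a,\qquad\var_S(\varphi)\ge a^2-\kappa a-\kappa^2a^2\ge a^2-2\kappa a .
$$
The second bound gives $a\le\sd_S(\varphi)+2\kappa$. So all the null answers are within tolerance \eqref{tol} for these $S$. For the other sets, give exact answers.

Let $w$ be a unit vector whose span contains $\hat\beta$. Then $\|\hat\beta-b\ind_S\|_2^2\ge b^2\{s-(w\T\ind_S)^2\}$. The average of $(w\T\ind_S)^2$ over $S$ is at most $(s+s^2)/p\to0$. The theorem follows from Markov's inequality. \qed

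\subsection{Proof of Corollary \ref{cor}}

The vector $\xi$ is a function of $\mathbf y$. Under $P_0$, Hoeffding's inequality shows that $|X_j\T\xi|>\|\xi\|_2\sqrt{2\log(np)}$ has probability at most $2/(np)$. The same holds under $P_S$ for $j\notin S$.

The event \eqref{event}, formed with $n$ observations and $D=1$, still has probability tending to one. For $j\in S$, a change of measure bounds the probability that this event and the above deviation both occur by $2p^{-\eta/4}/n$. A union bound gives $\|X\T\xi\|_\infty/n<\lambda$ with probability tending to one. By convexity,
$$
\hat Q_h(\alpha,\beta)+\lambda\|\beta\|_1\ge\hat Q_h(\hat\alpha,0)+\big(\lambda-\|X\T\xi\|_\infty/n\big)\|\beta\|_1 .
$$
Thus $\hat\beta^1=0$. The weights remain equal to $\lambda$, so every later iterate is zero as well. \qed

\end{document}
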